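# A short proof of the Bahadur representation for multi-round smoothed composite quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract** Di and Wang (2022) gave a Bahadur representation for a multi-round smoothed composite quantile regression estimator, through separate expansions of a score vector and a random matrix. We show that one scalar integral identity and one Chernoff bound suffice. The proof keeps their remainder rate, their Lipschitz condition on the error density and both of their growth conditions on the dimension, for sub-Gaussian covariates and for covariates with finitely many moments. We make the identification and bandwidth requirements explicit, and we assume that the covariates are suitably centered and the kernel has decaying tails. These last two assumptions are absent from the printed conditions, and counterexamples show that the theorem is false if either is dropped. Asymptotic normality follows under a conditional quantile assumption and a small enough final bandwidth. The same argument covers the weighted estimator.

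**Keywords** Bahadur representation · Composite quantile regression · Distributed data · Kernel smoothing · Multiple rounds

## 1 Introduction

When $N$ observations are stored on $m$ machines in batches of size $n$, an estimator must be assembled from local summaries. For quantile regression (Koenker and Bassett 1978), averaging the local estimators is efficient only when $m$ is not too large; see Volgushev et al. (2019). Chen et al. (2019) avoided this limitation by combining the smoothing of Horowitz (1998) with repeated aggregation, each round of which solves a linear system. Di and Wang (2022) carried their construction over to composite quantile regression (CQR; Zou and Yuan 2008) and its weighted version (WCQR; Jiang et al. 2012). Their main result, Theorem 1, is a Bahadur representation of the final iterate in growing dimension.

The closest earlier argument is that of Chen et al. (2019), which Di and Wang (2022) follow. It writes the error of one round as $Q_N^{-1}P_N$. One proposition expands the vector $P_N$ and a second expands the matrix $Q_N$, each under two alternative moment conditions. For CQR the analysis is then repeated for the intercepts. Later results do not contain the theorem. Tan et al. (2022) and He et al. (2023) treat different estimators, based on convolution smoothing. Huang et al. (2026) extend the linear update to censored data, with bounded covariates and a stronger bandwidth restriction.

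We instead insert the claimed answer into the linear system and bound the residual. This paper makes three contributions.

(1) We reduce the probabilistic part of the proof to one estimate. A single scalar function describes the residuals of the slope equation and of all intercept equations. Its integral is known exactly, which gives the bias. The residual is affine in the unknown, so the same estimate also shows that the system is invertible, and no separate matrix expansion is needed. The two moment conditions are handled by the same computation.

(2) We identify the hypotheses that the theorem needs. As printed it is false: uncentered covariates produce an extra first-order term, and a kernel with very heavy tails inflates the remainder. The additional conditions used here hold for centered covariates independent of the error, and for compactly supported or Gaussian kernels.

(3) We obtain the representation simultaneously for all rounds. The number of rounds may grow under a suitable bandwidth schedule, and fixed weights of either sign are allowed if the weighted matrix has a bounded inverse.

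The individual tools are not new. The conditions and the induction over rounds come from Chen et al. (2019), as does the use of nets, truncation and an exponential inequality for this estimator. Bounding a whole linearization error uniformly is a standard device in M-estimation (He and Shao 2000; He et al. 2023). Kaplan and Sun (2017) discuss the derivative of Horowitz's loss as a smoothed indicator. What we add is the reduction to one affine residual. Our comparison with Di and Wang (2022) refers to the route set out in their article, since we have not had access to its supplement.

Section 2 states the results for CQR and Sect. 3 those for WCQR. Section 4 gives the counterexamples and Sect. 5 concludes. The proofs of the proposition and theorems are in the Appendix.

## 2 Multi-round smoothed CQR estimation

### 2.1 The estimator

Let $(x_i,y_i)$, $i=1,\dots,N$, be independent and identically distributed, with
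$$y_i=x_i^T\beta+\epsilon_i,\qquad x_i\in\mathbb R^p .$$
Fix $K$ and $0<\tau_1<\dots<\tau_K<1$. Let $b_k$ be the $\tau_k$-quantile of $\epsilon$ and put $\theta=(b_1,\dots,b_K,\beta^T)^T$. The dimension $p$, the batch size $n=N/m$ and the law of $(x,\epsilon)$ may depend on $N$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $c,C$ for positive constants that do not depend on $N$.

Given a smooth function $H$, a bandwidth $h$ and a starting value $\tilde\theta$, set $u_{ik}=(y_i-\tilde b_k-x_i^T\tilde\beta)/h$. One round returns the solution $\hat\theta$ of
$$\sum_{i=1}^N\Big\{H(u_{ik})+\tau_k-1+\frac{y_i-\hat b_k-x_i^T\tilde\beta}{h}H'(u_{ik})\Big\}=0,\qquad k=1,\dots,K,\tag{1}$$
$$\sum_{k=1}^K\sum_{i=1}^N x_i\Big\{H(u_{ik})+\tau_k-1+\frac{y_i-\tilde b_k-x_i^T\hat\beta}{h}H'(u_{ik})\Big\}=0.\tag{2}$$
These are formulas (3)–(5) of Di and Wang (2022), written as linear equations. Their coefficients are sums that can be computed machine by machine.

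Starting from an initial estimator $\hat\theta^{(0)}$, round $g$ maps $\hat\theta^{(g-1)}$ to $\hat\theta^{(g)}$ with bandwidth $h_g$. We take deterministic bandwidths $h_1\ge\dots\ge h_q$, with $q\le N$. As in the theory of Di and Wang (2022), all machines use the same bandwidth in a given round.

### 2.2 Asymptotic results

Let $f(\cdot|x)$ be the conditional density of $\epsilon$ and put $\psi_{ik}=I\{\epsilon_i\ge b_k\}+\tau_k-1$. Define
$$P=\frac1N\sum_{k=1}^K\sum_{i=1}^Nx_i\psi_{ik},\qquad Q=\sum_{k=1}^KE\{xx^Tf(b_k|x)\},$$
$$f_k=Ef(b_k|x),\qquad \mu_k=E\{xf(b_k|x)\},\qquad \rho(h)=\sqrt{\frac{ph\log N}{N}}+h^2 .$$
Since $K$ is fixed, $\log N$ and $\log(KN)$ are interchangeable. The conditions of Di and Wang (2022) are the following.

**(C1)** $f(\cdot|x)$ is Lipschitz, uniformly in $x$, and the eigenvalues of $Q$ lie in $[c,C]$.

**(C2)** $H(-\infty)=0$, $H(\infty)=1$, $H$ has a bounded second derivative, and $h_1\to0$.

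**(C3)** $p\log N=o(Nh_q)$, and $\sup_{\|v\|=1}E\exp\{\eta(v^Tx)^2\}\le C$ for some $\eta>0$.

**(C3)\*** For some $\kappa>0$ and $a\ge2/\kappa$, we have $p^3\log N=o(N^{1-4\kappa}h_q)$, $\max_jE|x_{1j}|^a\le C$ and $\sup_{\|v\|=1}E(v^Tx)^4\le C$.

We also use three conditions that they do not list.

**(A1)** $EP=0$, and $f_k\ge c$ for every $k$.

**(A2)** $|H'(u)|\le C(1+|u|)^{-3-\nu}$ for some $\nu>0$.

**(A3)** $\mu_k=0$ for every $k$.

Condition (A1) is the identification requirement implicit in their work, where the limit law has mean zero and the intercept expansion divides by $f_k$. Condition (A2) covers the compactly supported kernels of Chen et al. (2019) and the Gaussian kernel used by Di and Wang (2022). Both $EP=0$ and (A3) hold if $x$ is centered and independent of $\epsilon$. They also hold if $(x,\epsilon)$ and $(-x,\epsilon)$ have the same law, as in all the simulation designs of Di and Wang (2022). Section 4 shows that neither (A2) nor (A3) can simply be omitted.

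We first describe one round, without assuming (A3). Define $w^*=(w_1^*,\dots,w_K^*,w_0^{*T})^T$ by
$$w_k^*=\frac1{f_k}\Big\{\frac1N\sum_{i=1}^N\psi_{ik}-\mu_k^T(\tilde\beta-\beta)\Big\},\qquad w_0^*=Q^{-1}\Big\{P-\sum_{k=1}^K\mu_k(\tilde b_k-b_k)\Big\}.\tag{3}$$

**Proposition 1** *Assume (C1), (C2), (A1), (A2), and either (C3) or (C3)\*. For each $M\ge1$ there is a constant $C_M$ such that the following holds with probability tending to one. For every $h\in\{h_1,\dots,h_q\}$ and every $\tilde\theta$ with $\|\tilde\theta-\theta\|\le Mh$, the system (1)–(2) has a unique solution, and*
$$\|\hat\theta-\theta-w^*\|\le C_M\,\rho(h)\,(1+\|w^*\|/h).$$

To iterate, each bandwidth must be at least of the order of the error that enters its round. Put $\xi_N=\max_{g<q}\rho(h_g)/h_{g+1}$, with $\xi_N=0$ if $q=1$. We require the following.

**(B)** $\sqrt{p/n}=O(h_1)$ and $\sqrt{p/N}=O(h_q)$. Moreover, either $q$ and $\xi_N$ are both bounded, or $\xi_N\to0$.

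**Theorem 1** *Assume (C1), (C2), (A1)–(A3), (B), and either (C3) or (C3)\*. Suppose that $\|\hat\beta^{(0)}-\beta\|=O_P(\sqrt{p/n})$ and $|\hat b_k^{(0)}-b_k|=O_P(n^{-1/2})$ for every $k$. Then*
$$\max_{g\le q}\ \|\hat\beta^{(g)}-\beta-Q^{-1}P\|/\rho(h_g)=O_P(1).$$
*In particular, if $h_q^3=O(p\log N/N)$, then*
$$\hat\beta^{(q)}-\beta=Q^{-1}P+r_N,\qquad \|r_N\|=O_P\Big(\sqrt{\frac{ph_q\log(KN)}{N}}\Big).\tag{4}$$

**Remark 1** Formula (4) is the conclusion of Theorem 1 of Di and Wang (2022). Their article does not specify the bandwidth sequence. The restriction on $h_q$ says only that the term $h^2$ in their one-round expansion (7) has been absorbed. The schedule of Chen et al. (2019) is
$$h_g=\max\{\sqrt{p/N},\,(p/n)^{2^{g-2}}\}.$$
For fixed $q$ it satisfies (B) under Di and Wang's assumption $p=O(n/\log^2(KN))$. Indeed, $h_g^2\le h_{g+1}$, and $h_g\log N=O(1)$ gives $\sqrt{ph_g\log N/N}=O(\sqrt{p/N})=O(h_{g+1})$. The restriction on $h_q$ holds once $(p/n)^{2^{q-2}}\le(p/N)^{1/3}$.

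**Remark 2** Under (C2) and either moment condition, $\max_g\rho(h_g)/h_g\to0$. Hence $\xi_N\to0$ whenever $h_{g+1}\ge h_g/2$ for all $g$. Such schedules permit a growing number of rounds, with no further relation between $N$ and $n$. The initial estimator may depend on all the data, and the maximum over $g$ covers a data-dependent stopping round.

Let $\Omega_{kk'}=\min(\tau_k,\tau_{k'})\{1-\max(\tau_k,\tau_{k'})\}$ and $\Sigma=(\sum_{k,k'}\Omega_{kk'})\,Q^{-1}E(xx^T)Q^{-1}$.

**Theorem 2** *In addition to the assumptions of Theorem 1, let $\Pr(\epsilon\le b_k|x)=\tau_k$ for every $k$, and let $\sqrt N\rho(h_q)\to0$. Then, for any deterministic unit vectors $v$,*
$$\sqrt N\,v^T(\hat\beta^{(q)}-\beta)/\sqrt{v^T\Sigma v}\Rightarrow N(0,1).$$
*If $p$ and the law of $(x,\epsilon)$ are fixed, then $\sqrt N(\hat\beta^{(q)}-\beta)\Rightarrow N(0,\Sigma)$.*

**Remark 3** For fixed $p$, the rate condition follows from $h_q^3=O(\log N/N)$. The conditional quantile assumption serves only to give the variance the form $\Sigma$. Without it, for a fixed law, the limiting covariance is $Q^{-1}\mathrm{Var}(x_1\sum_k\psi_{1k})Q^{-1}$.

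## 3 Multi-round smoothed WCQR estimation

Fix weights $\omega=(\omega_1,\dots,\omega_K)^T$ with sum one; some may be negative. The weighted iteration keeps (1) and multiplies the $k$th summand of (2) by $\omega_k$. Define $P^\omega$ and $Q^\omega$ by weighting the summands of $P$ and $Q$ in the same way.

**Theorem 3** *Suppose that $EP^\omega=0$ and $\|(Q^\omega)^{-1}\|\le C$. Under their respective assumptions, Theorems 1 and 2 hold for the weighted iteration, with $P^\omega$, $Q^\omega$ and*
$$\Sigma^\omega=(\omega^T\Omega\omega)\,(Q^\omega)^{-1}E(xx^T)(Q^\omega)^{-1}$$
*in place of $P$, $Q$ and $\Sigma$.*

## 4 Counterexamples

The following examples satisfy all the printed hypotheses of Theorem 1 of Di and Wang (2022). They also satisfy (A1), (B) and $h_q^3=O(p\log N/N)$, yet (4) fails.

### 4.1 Uncentered covariates

Fix $p$ and a sub-Gaussian law satisfying (C1) and (A1), with $\mu_k\ne0$ for some $k$. Use the Gaussian kernel, and take $n=m^2$, $N=m^3$ and $h=n^{-1/2}=N^{-1/3}$. Then $\rho(h)=O(N^{-2/3}\sqrt{\log N})$. Start at the truth, except that $\tilde b_k=b_k+h$. After one round, Proposition 1 gives
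$$r_N=-N^{-1/3}Q^{-1}\mu_k+O_P\{\rho(h)\}.$$
Thus (4) fails for every such law, and the estimator is not even $\sqrt N$-consistent.

A fixed number of further rounds need not help. Let $p=K=1$ and $\tau_1=1/2$, with $x\sim N(1,1)$ independent of $\epsilon\sim N(0,1)$. Then $\mu_1=f_1$ and $Q=2f_1$. By Proposition 1, a round with bandwidth $h$ maps intercept and slope errors $(d_1,d_0)=O_P(h)$ to $(-d_0,-d_1/2)+O_P(N^{-1/2})$. Starting from $(h,h)$, for every fixed $q$ we obtain
$$\hat\beta^{(q)}-\beta=(-1)^q2^{-\lceil q/2\rceil}N^{-1/3}+O_P(N^{-1/2}).$$

### 4.2 A kernel with heavy tails

Let $p=K=q=1$ and $\tau_1=1/2$. Let $x$ be a symmetric random sign independent of $\epsilon\sim N(0,1)$, so that (A3) holds. Take $N=2n$ and $h=n^{-1/2}$, and start at the truth. Choose a smooth $H$ with $H'>0$, $H(-u)=1-H(u)$ and $H(u)=1-u^{-1/4}$ for large $u$.

Put $Q_N=(Nh)^{-1}\sum_iH'(\epsilon_i/h)$, which is positive and has bounded mean. Solving (2) gives $r_N=N^{-1}\sum_ix_ic_i$, where the $c_i$ depend on the errors only. For large $N$ and $\epsilon_i\ge1$,
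$$c_i=\frac{1/2-(3/4)(h/\epsilon_i)^{1/4}}{Q_N}-\frac1{2Q}.$$
Values of $c_i$ with $\epsilon_i\in[1,2]$ differ from those with $\epsilon_i\in[3,4]$ by at least $ch^{1/4}/Q_N$. With probability tending to one, each interval contains at least a fixed fraction of the errors, so $\sum_ic_i^2\ge cNh^{1/2}/Q_N^2$.

Given the errors, the Paley–Zygmund inequality shows that $(\sum_ix_ic_i)^2\ge\frac12\sum_ic_i^2$ with probability at least $1/12$. Hence $|r_N|\ge cN^{-5/8}$ with probability bounded away from zero, whereas (4) asserts the order $N^{-3/4}\sqrt{\log N}$.

## 5 Discussion

The multi-round estimator can be analyzed through the residual of its linear system, without separate expansions of the two sides. This also explains the role of (A3). Equations (1) and (2) update the intercepts and the slope separately, so each inherits the starting error of the other through $\mu_k$. Some questions remain. We have not sought the weakest tail exponent in (A2), and we have not treated data-dependent bandwidths, estimated weights or growing $K$.

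## Appendix: Proofs

Constants may now depend on $M$. By (C1), $f(\cdot|x)$ is bounded uniformly in $x$, because a Lipschitz density of height $y$ has area at least $cy^2$. Define
$$\varphi(e;s,t)=H(e-t)-I\{e\ge0\}+(e-s)H'(e-t),\qquad L=1+|s|+|t| .$$

**Lemma 1** *Under (C2) and (A2),*
$$\int\varphi\,de=-s,\qquad \sup_e|\varphi|+\int|\varphi|\,de\le CL,\qquad\int|e\varphi|\,de\le CL^2.$$
*If $s$ and $t$ each change by at most $\delta\le1$, then $\varphi$ changes by at most $CL\sqrt\delta$.*

*Proof* The function $e\mapsto e[H(e-t)-I\{e\ge0\}]$ is continuous and vanishes at $\pm\infty$. Its derivative away from zero is $\varphi+sH'(e-t)$. Since $\int H'=1$, the identity follows.

Put $u=e-t$. Then $|e-s|\le L(1+|u|)$, and (A2) gives $|H(u)-I\{u\ge0\}|\le C(1+|u|)^{-2-\nu}$. Therefore
$$|\varphi|\le CL(1+|e-t|)^{-2-\nu}+I\{|e|\le|t|\},$$
which gives the stated bounds.

Finally, $H$ is Lipschitz, $H'$ is bounded, and for $|u-u'|\le\delta$,
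$$|H'(u)-H'(u')|\le C\min\{\delta,(1+|u|)^{-2}\}\le C\sqrt\delta/(1+|u|).$$
Together with $|e-s|\le L(1+|u|)$, this proves the last assertion. ∎

Let $z=(1,x^T)^T$ and $A_k=E\{zz^Tf(b_k|x)\}$. For $\gamma,\alpha\in\mathbb R^{p+1}$, define
$$R_k(\gamma,\alpha)=\frac1N\sum_{i=1}^Nz_i\,\varphi\Big(\frac{\epsilon_i-b_k}{h};\frac{z_i^T\gamma}{h},\frac{z_i^T\alpha}{h}\Big)+A_k\gamma .$$

**Lemma 2** *Under the assumptions of Proposition 1, with probability tending to one, $\|R_k(\gamma,\alpha)\|\le C\rho(h)$ for all $k$, all $h\in\{h_1,\dots,h_q\}$ and all $\|\gamma\|,\|\alpha\|\le Mh$.*

*Proof* Fix $k$ and $h$, and put $\lambda=\sqrt{p\log N/(Nh)}$. Then $\lambda\to0$ and $\rho(h)=h\lambda+h^2\ge1/N$. All limits below are uniform in $h\in[h_q,h_1]$.

Let $T=N$ under (C3), and $T=\sqrt{p+1}\,N^\kappa$ under (C3)\*. The latter condition forces $\kappa<1/4$ and $a>8$, and in both cases $T\le N$ for large $N$. Jensen's inequality gives $E\|z\|^a\le C(p+1)^{a/2}$, where we take $a=4$ under (C3). Hence $\Pr(\|z\|>T)\le CN^{-2}$. With probability tending to one, every $z_i$ therefore equals $\bar z_i=z_iI\{\|z_i\|\le T\}$.

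For $v,\gamma,\alpha$ in the ball of radius $M$, set
$$Y=(v^T\bar z)\,\varphi\Big(\frac{\epsilon-b_k}{h};\bar z^T\gamma,\bar z^T\alpha\Big),\qquad\Lambda=1+|v^T\bar z|+|\bar z^T\gamma|+|\bar z^T\alpha| .$$
It suffices to bound $N^{-1}\sum_iY_i+hv^TA_k\gamma$ from above by $C\rho(h)$, uniformly in the triple $(v,\gamma,\alpha)$. Indeed, when no $z_i$ is truncated, this quantity equals $v^TR_k(h\gamma,h\alpha)$.

*Mean.* Substitute $\epsilon=b_k+he$ in the conditional expectations. Lemma 1 and the bound $|f(b_k+he|x)-f(b_k|x)|\le Ch|e|$ give
$$|Y|\le C\Lambda^2,\qquad E(Y^2|x)\le Ch\Lambda^4,\qquad \big|E(Y|x)+h(v^T\bar z)(\bar z^T\gamma)f(b_k|x)\big|\le Ch^2\Lambda^3 .$$
Fourth moments of projections are bounded under either moment condition. By the Cauchy–Schwarz inequality,
$$|EY+hv^TA_k\gamma|\le Ch^2+Ch\Pr(\|z\|>T)^{1/2}\le C\rho(h).\tag{5}$$

*Deviation.* The expectation $E\{\Lambda^4\exp(C\lambda\Lambda^2)\}$ is bounded for large $N$. Under (C3), this is because $E\exp(c\Lambda^2)$ is bounded for some $c>0$ and $\lambda\to0$. Under (C3)\*, it is because $\lambda\Lambda^2\le C\lambda T^2\to0$. The inequality $\exp(y)\le1+y+y^2\exp(|y|)$ now yields
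$$\log E\exp\{\lambda(Y-EY)\}\le\lambda^2E\{Y^2\exp(\lambda|Y|)\}\le C_0h\lambda^2$$
for a constant $C_0$. By Markov's inequality,
$$\Pr\Big\{\frac1N\sum_{i=1}^N(Y_i-EY)>(C_0+51)h\lambda\Big\}\le\exp(-51Nh\lambda^2)=N^{-51p}.\tag{6}$$

*Uniformity.* The ball of radius $M$ in $\mathbb R^{p+1}$ has an $N^{-7}$-net of at most $(1+2MN^7)^{p+1}$ points (Vershynin 2018, Corollary 4.2.13). For large $N$ there are thus at most $N^{48p}$ triples of net points. There are at most $N$ bandwidths, so with probability at least $1-N^{-2}$ none of the corresponding events in (6) occurs.

Moving an arbitrary triple to the net changes each of $v^T\bar z$, $\bar z^T\gamma$ and $\bar z^T\alpha$ by at most $N^{-6}$. Since $\Lambda\le CN$, Lemma 1 shows that $Y$ changes by at most $C\Lambda^2N^{-3}\le C/N$, and hence so does $EY$. Thus $N^{-1}\sum_i(Y_i-EY)\le C\rho(h)$ for all triples. Adding (5) completes the proof. ∎

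**Proof of Proposition 1** Work on the event of Lemma 2, with $M+1$ in place of $M$. Let $\alpha_k=(\tilde b_k-b_k,\tilde\beta-\beta)$. By the definitions, for any $\gamma$,
$$\frac1N\sum_{i=1}^Nz_i\Big\{H(u_{ik})+\tau_k-1+\frac{\epsilon_i-b_k-z_i^T\gamma}{h}H'(u_{ik})\Big\}=\frac1N\sum_{i=1}^Nz_i\psi_{ik}-A_k\gamma+R_k(\gamma,\alpha_k).\tag{7}$$

Let $F(w)$ be the vector of left sides of (1)–(2), divided by $N$, at $\hat\theta=\theta+w$. Its $k$th entry is the first coordinate of (7) at $\gamma=(w_k,\tilde\beta-\beta)$. Its last block is the sum over $k$ of the other coordinates of (7) at $\gamma=(\tilde b_k-b_k,w_0)$. Comparing with (3), we obtain
$$F(w)=D(w^*-w)+R(w),\qquad D=\mathrm{diag}(f_1,\dots,f_K,Q),$$
where $R$ collects the terms $R_k$ and satisfies $\|R(w)\|\le C\rho(h)$ for $\|w\|\le h$.

The map $R$ is affine, say $R(w)=R(0)+Gw$. Hence $\|R(0)\|\le C\rho(h)$ and $\|G\|\le2C\rho(h)/h\to0$. As $\|D^{-1}\|$ is bounded, $D-G$ has a bounded inverse for large $N$. Finally,
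$$F(w)=R(w^*)-(D-G)(w-w^*).$$
The unique zero of $F$ is therefore $w^*+(D-G)^{-1}R(w^*)$, and $\|R(w^*)\|\le C\rho(h)(1+2\|w^*\|/h)$. ∎

**Proof of Theorem 1** By (A3), $w^*$ is the same in every round and $w_0^*=Q^{-1}P$. By (A1) it is an average of independent centered vectors, so $E\|w^*\|^2\le Cp/N$. In view of (B), we can choose $M$ so that
$$\|\hat\theta^{(0)}-\theta\|\le Mh_1\quad\text{and}\quad\|w^*\|\le Mh_q$$
with probability as close to one as we wish, for large $N$.

Suppose that $\|\hat\theta^{(g-1)}-\theta\|\le M_gh_g$. Proposition 1 gives
$$\|\hat\theta^{(g)}-\theta-w^*\|\le C_{M_g}(1+M)\rho(h_g),\tag{8}$$
and consequently, for $g<q$,
$$\|\hat\theta^{(g)}-\theta\|\le\{M+C_{M_g}(1+M)\xi_N\}\,h_{g+1}.$$
If $q$ and $\xi_N$ are bounded, take $M_1=M$ and let $M_{g+1}$ be a constant bounding the braces. If $\xi_N\to0$, take $M_g=2M$ for all $g$, which is valid for large $N$.

In both cases Proposition 1 is used for only finitely many radii, and (8) holds for all $g\le q$ with a common constant. This proves the first assertion. If $h_q^3=O(p\log N/N)$, then $h_q^2=O(\sqrt{ph_q\log N/N})$, and (4) follows. ∎

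**Proof of Theorem 2** The remainder is $o_P(N^{-1/2})$ by Theorem 1. The variables $v^TQ^{-1}x_i\sum_k\psi_{ik}$ are independent and centered, with bounded fourth moments. Their variance is $v^T\Sigma v$, since $E(\psi_{ik}\psi_{ik'}|x_i)=\Omega_{kk'}$.

This variance is bounded away from zero. Indeed, $\Omega$ is positive definite, $\|Q\|\le C$, and $E(xx^T)\succeq cI$ by (C1) and the boundedness of $f$. Lyapunov's theorem gives the first assertion, and the Cramér–Wold device gives the second. ∎

**Proof of Theorem 3** Lemmas 1 and 2 do not involve the weights. In the proof of Proposition 1, form the last block of $F$ with weights $\omega_k$. Then $P$, $Q$ and the sum in (3) become their weighted versions. That proof used only that $D^{-1}$ is bounded, not that $D$ is positive definite, so it applies unchanged. So does the proof of Theorem 1. The proof of Theorem 2 applies with $\sum_k\omega_k\psi_{ik}$, whose conditional variance is $\omega^T\Omega\omega>0$, and with $\|Q^\omega\|\le C$. ∎

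## References

Chen, X., Liu, W., Zhang, Y. (2019). Quantile regression under memory constraint. *The Annals of Statistics, 47*, 3244–3273.

Di, F., Wang, L. (2022). Multi-round smoothed composite quantile regression for distributed data. *Annals of the Institute of Statistical Mathematics, 74*, 869–893.

He, X., Pan, X., Tan, K. M., Zhou, W.-X. (2023). Smoothed quantile regression with large-scale inference. *Journal of Econometrics, 232*, 367–388.

He, X., Shao, Q.-M. (2000). On parameters of increasing dimensions. *Journal of Multivariate Analysis, 73*, 120–135.

Horowitz, J. L. (1998). Bootstrap methods for median regression models. *Econometrica, 66*, 1327–1351.

Huang, Y., Ma, H., Zhang, B., Zheng, Q. (2026). Censored quantile regression for streaming data. arXiv:2612.04839.

Jiang, X., Jiang, J., Song, X. (2012). Oracle model selection for nonlinear models based on weighted composite quantile regression. *Statistica Sinica, 22*, 1479–1506.

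Kaplan, D. M., Sun, Y. (2017). Smoothed estimating equations for instrumental variables quantile regression. *Econometric Theory, 33*, 105–157.

Koenker, R., Bassett, G. (1978). Regression quantiles. *Econometrica, 46*, 33–50.

Tan, K. M., Battey, H., Zhou, W.-X. (2022). Communication-constrained distributed quantile regression with optimal statistical guarantees. *Journal of Machine Learning Research, 23*. arXiv:2110.13113.

Vershynin, R. (2018). *High-dimensional probability*. Cambridge University Press.

Volgushev, S., Chao, S.-K., Cheng, G. (2019). Distributed inference for quantile regression processes. *The Annals of Statistics, 47*, 1634–1662.

Zou, H., Yuan, M. (2008). Composite quantile regression and the oracle model selection theory. *The Annals of Statistics, 36*, 1108–1126.
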